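# Historical Trajectories Outperform Hessian Eigenvectors for Non-Isotropic Gaussian Smoothing in Ravines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated optimization can be guided by drawing search directions mostly from the span of the last $\tau$ server displacements. This subspace was proposed as a substitute for the $\tau$ flattest eigenvectors of the Hessian, and its existing analysis shows no gain over isotropic sampling. We ask what the substitution loses, and answer the question for noiseless objectives with a narrow curved ravine. Let $n$ be the dimension and $L$ the stiffness of the walls. With one active client per round, the unmodified algorithm converges linearly, using $\tilde O(nL^{1/(2\tau+1)}+L)$ function evaluations per digit of accuracy. Isotropic sampling needs $\Omega(nL)$. On nondegenerate ravines with quadratic walls, the number of rounds is optimal, up to a constant factor and an additive logarithm, among all stable rules for choosing a $\tau$-dimensional subspace. This includes rules that know the objective. The Hessian eigenvectors are not optimal: on a high-dimensional Rosenbrock ravine they need $\Omega(L^{1/3})$ rounds, while trajectories need $O(\log L)$.

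## 1 Introduction

We study the federated problem
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f^i(x),$$
where client $i$ can evaluate $f^i$ but cannot differentiate it. The ZOFedHT algorithm of Cai et al. [1] takes finite differences along Gaussian directions with covariance
$$C=(1-\alpha)I_n+\alpha QQ^\top. \tag{1}$$
The orthonormal columns of $Q$ span the last $\tau$ displacements of the server iterate.

Cai et al. reach this choice in two steps. They first show that, on a quadratic, a bound on the smoothing error is smallest when $Q$ consists of the flattest eigenvectors of the Hessian. Since the Hessian is unavailable, they then use the trajectory to estimate these eigenvectors. Their convergence bound is best at $\alpha=0$, so it does not tell us how good the estimate is.

How much faster would the method be if it were handed the true eigenvectors, or the best subspace of all? We answer this for ravines: nonconvex objectives with a gently sloping curved floor between walls of stiffness $L$. Suppose that each round makes $K\gtrsim n$ local updates.

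1. **Trajectories accelerate.** With one active client per round, ZOFedHT gains a digit of accuracy every $\tilde O(1+L/K+(nL/K)^{1/(2\tau+1)})$ rounds. The memory length thus sets the exponent of $L$. With any number of active clients, $\tilde O(L^{1/3}+L/K)$ rounds suffice (Theorem 1 and Corollary 1).
2. **No other subspace does better.** The single-client bound has a matching lower bound on every nondegenerate floor with quadratic walls. It holds for all rules that choose $Q$, $\alpha$ and a stable step-size, even with full knowledge of $f$ (Theorem 2).
3. **The eigenvectors can do much worse.** On a Rosenbrock ravine, exact eigenvectors need exponentially more rounds than the trajectories that were meant to estimate them (Theorem 3).

To our knowledge, these are the first results showing that a covariance of the form (1), learned from the algorithm's own history, improves the exponent of the condition number. They concern exact function values, clients that share the floor and its lowest point, and a start near the floor. They do not cover the noisy setting of [1].

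**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|z\|_C^2=z^\top Cz$. We set $\beta=1-\alpha\in(0,1]$ and $P=QQ^\top$, so that
$$\|z\|_{C^{-1}}^2=\|Pz\|^2+\beta^{-1}\|(I-P)z\|^2.$$
There are $R$ rounds, $M$ active clients per round, and $K$ local updates per active client. The symbols $\lesssim$, $\asymp$, $O$ and $\Omega$ hide constants that depend only on $\tau$ and on a regularity parameter $B\ge1$. The symbol $\tilde O$ also hides logarithms.

## 2 Non-isotropic Gaussian smoothing along a curve

### 2.1 Preliminaries on the local updates

Let every $f^i$ be $L$-smooth, meaning that its gradient is $L$-Lipschitz. A local update with step-size $\eta$ and smoothing radius $\mu$ is
$$w\leftarrow w-\eta\,\frac{f^i(w+\mu v)-f^i(w-\mu v)}{2\mu}\,v,\qquad v\sim\mathcal N(0,C). \tag{2}$$
Here $C=\beta I+\alpha P$, and $P$ is an orthogonal projector of rank at most $\tau$. All parameters are fixed before the round starts. Choose a failure probability $\delta\in(0,1)$ and put $\ell=\log(4RMK^2/\delta)$.

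**Definition 1 (Stability).** The step-size is *stable* if $\eta L(\beta n+\tau+\ell)\le 1/36$.

Apart from the logarithm, this is the usual requirement $\eta L\operatorname{Tr}[C]\lesssim1$.

Finite differences are unreliable where the gradient is tiny. We therefore adopt a convention in the analysis: at any point with
$$\|\nabla f^i\|<g_\mu:=6\mu L(n+\ell)\exp(\ell)/\beta,$$
the quotient in (2) is replaced by $\langle\nabla f^i,v\rangle$. The proofs check that this never happens before the target is reached, so the theorems apply to (2) itself.

A *run* is a sequence of consecutive updates made by one client within one round.

**Lemma 1 (Properties of runs).** *Suppose the step-sizes are stable. With probability at least $1-\delta$, every run of $m$ updates from $w$ to $w'$ has $D:=f^i(w)-f^i(w')\ge0$ and satisfies:*

- *(a) $\|w'-w\|^2\le(12\eta m+1/L)D$;*
- *(b) $\|w'-w\|_{C^{-1}}^2\le6\eta(m+n+2\ell)D$;*
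- *(c) if $\eta m\ge1/L$, some iterate of the run has $\|\nabla f^i\|_C^2\le12D/(\eta m)$;*
- *(d) if $m=1$, then $\|w'-w\|\le\|\nabla f^i(w)\|/L$.*

*This remains true if the radius in (2) is enlarged to $\mu/\sqrt\beta$.*

All later arguments are deterministic consequences of Lemma 1.

### 2.2 The floor of a ravine

Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$ and call $u=u(x)$ the *position* of $x$. The algorithm is invariant under rigid motions and does not know these coordinates.

**Definition 2 (Floor and twist).** A *floor* is a $C^{\tau+1}$ curve $\gamma(u)=(u,p(u))$, $u\in[0,2]$, with $\|\gamma^{(j)}\|\le B$ for $1\le j\le\tau+1$. Its *twist* is
$$\chi=\max_u\ \min_{|a_1|,\dots,|a_\tau|\le B}\Big\|\gamma^{(\tau+1)}(u)-\sum_{j=1}^\tau a_j\gamma^{(j)}(u)\Big\|.$$

We always have $\chi\le B$, and $\chi=0$ for a polynomial floor of degree at most $\tau$. The next lemma shows that a subspace passing near $\tau+1$ separated floor points nearly contains the nearby tangents.

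**Lemma 2 (Interpolation).** *Let $|\cdot|$ be a seminorm and $\psi$ a vector-valued $C^{k+1}$ function on an interval $J$ of length $|J|$. Suppose $|\psi(u)-z|\le Y$, for a fixed $z$, at $k+1$ points of $J$ that are at least $\vartheta|J|$ apart. Then, for $1\le j\le k$,*
$$\max_J|\psi^{(j)}|\le(k+1)!\,\vartheta^{-k}|J|^{-j}Y+|J|^{k+1-j}\max_J|\psi^{(k+1)}|. \tag{3}$$
*If moreover $\psi=\gamma$, $k=\tau$, $|J|\le1/(2\tau B)$ and $|\cdot|\le\beta^{-1/2}\|\cdot\|$, then*
$$\max_J|\gamma'|^2\lesssim\vartheta^{-2\tau}\frac{Y^2}{|J|^2}+\frac{\chi^2|J|^{2\tau}}\beta. \tag{4}$$

The following informal picture motivates the proofs. Put $h=\eta K$. If the floor makes an angle $\theta$ with the range of $P$, a round advances by about $s=\sigma h$, where $1/\sigma\approx1+\theta^2/\beta$. The round ends within $\sqrt{s/L}$ of the floor. By Lemma 2, the next subspace then has
$$\theta^2\lesssim \frac1{Ls}+\chi^2s^{2\tau}.$$
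Faster motion gives a more accurate subspace, which in turn gives faster motion. This feedback amplifies the speed when $\beta hL$ is large, and it reaches $\sigma\asymp1$ when $\chi^2h^{2\tau}\lesssim\beta$.

## 3 The Trajectory Assisted Method

### 3.1 Implementation

Algorithm 1 restates ZOFedHT [1] for exact function values. The rounds are grouped into *blocks* of length $\tau$.

> **Algorithm 1 (ZOFedHT).** For $r=0,\dots,R-1$:
> 1. If $r<\tau$, set $C=I_n$. If $r\in\{\tau,2\tau,\dots\}$, compute $Q$ by a thin QR factorization of $[x_r-x_{r-1},\dots,x_{r-\tau+1}-x_{r-\tau}]$ and set $C$ by (1). Otherwise keep $C$.
> 2. Select $M$ clients. Each starts at $x_r$ and makes $K$ updates (2) with step-size $\eta_r$.
> 3. Let $x_{r+1}$ be the average of their last iterates.

We take $\eta_r=\beta\eta$ in the first block and $\eta_r=\eta$ afterwards. After rescaling $v$, the first block is a block with $P=0$, step-size $\eta$ and radius $\mu/\sqrt\beta$. Lemma 1 therefore covers it.

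### 3.2 Convergence Properties

Fix a floor $\gamma$. For $x=(u,y)$ define
$$e(x)=y-p(u),\qquad W(x)=L\|e(x)\|^2,\qquad \Phi_i(u)=f^i(\gamma(u)).$$

**Assumption 1.** Every $f^i$ is $L$-smooth on $\mathbb R^n$.

**Assumption 2.** The floor slopes towards $\gamma(0)$: for all $i$ and $u\in[0,2]$, we have $u/B\le\Phi_i'(u)\le Bu$.

**Assumption 3.** The walls are stiff: for all $i$ and all $x$ with $u\in[0,2]$ and $W=W(x)\le1$,
$$\frac WB\le f^i(x)-\Phi_i(u)\le BW,\qquad LW\le B\|\nabla f^i(x)\|^2,\qquad \big(\langle\nabla f^i(x),\gamma'(u)\rangle-\Phi_i'(u)\big)^2\le BW.$$

Clients may have different slopes and different walls. The objective has curvature of order one along the floor, so $L$ plays the role of the condition number. Section 4.1 gives examples. We write $f_*=f(\gamma(0))$.

**Theorem 1.** *There are constants $c,b>0$, depending only on $\tau$ and $B$, with the following property. Let Assumptions 1–3 hold, let $\epsilon\in(0,1)$, and suppose $0<u(x_0)\le1$ and $\|e(x_0)\|\le u(x_0)/L$. Let $\eta$ be stable, let $g_\mu\le c\sqrt\epsilon$, and let $h=\eta K$ satisfy*
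$$h\le c,\qquad \beta hL\ge1/c,\qquad \chi^2h^{2\tau}\le c\beta. \tag{5}$$
*If $M>1$, suppose also that $Lh^3\le c$. Then, with probability at least $1-\delta$, Algorithm 1 achieves $\min_{r\le R}f(x_r)-f_*\le\epsilon$ whenever*
$$R\ge b\Big(\log\frac2\beta+\frac1{\eta K}\log\frac2\epsilon\Big).$$

The proof is in Appendix C. After a logarithmic number of rounds, the iterates descend the floor at the rate of gradient descent with the full step-size $\eta$. In the stability condition, the dimension multiplies only the much smaller quantity $\beta\eta$.

The extra condition for $M>1$ arises because an average of points on a curved floor lies off the floor.

### 3.3 Complexity

**Corollary 1.** *Let the objectives and $x_0$ be as in Theorem 1, and let $M=1$. There is a constant $b'$ such that, if $L\ge b'$ and $K\ge b'(n+\ell)$, suitable $\alpha,\eta,\mu$ give accuracy $\epsilon$ with probability at least $1-\delta$ whenever*
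$$R\ge b'\left[\log L+\left(1+\frac{L\ell}K+\Big(\frac{\chi^2nL}K\Big)^{\frac1{2\tau+1}}\right)\log\frac2\epsilon\right]. \tag{6}$$
*For $M>1$, the same holds with $L^{1/3}$ added to the factor that multiplies $\log(2/\epsilon)$.*

Appendix C gives the parameters. For $M=1$ and $K\asymp n\ge\ell$, the total number of function evaluations is
$$O\big((nL^{1/(2\tau+1)}+L\ell)\log(2/\epsilon)\big).$$

## 4 Comparative Studies

### 4.1 Setup

We compare subspaces on *model ravines* with a single objective and $M=1$:
$$f(u,y)=\tfrac12u^2+\lambda\,\varphi\big(\tfrac12e^\top He\big),\qquad e=y-p(u),\qquad x_0=\gamma(1). \tag{7}$$
Here $\lambda\ge25$ and $I/B\preceq H\preceq I$. The floor is smooth on $\mathbb R$, with $\|\gamma^{(j)}\|\le B$ for $1\le j\le2\tau+3$. The function $\varphi$ is a fixed smooth nondecreasing cutoff that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. It has no effect on $\{f\le f(x_0)\}$.

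This objective is $L$-smooth with $L=B'\lambda$, where $B'\ge1$ depends only on $B$. It satisfies $\langle\nabla f,\gamma'(u)\rangle=u$, and $\nabla_yf=\lambda He$ near the floor. Assumptions 1–3 therefore hold with a larger $B$.

Since $f(x_0)=1/2$, we say that a method *succeeds* if some iterate, local or global, has $f\le1/8$.

A *stable rule* chooses, before every round, a projector $P$ of rank at most $\tau$, a value $\alpha\in[0,1)$, a stable step-size, and a radius with $g_\mu\le1/(2B)$. It then makes $K$ updates (2). The choices may use the entire past and complete knowledge of $f$.

### 4.2 Main Results

Call the floor *nondegenerate* if the $\tau$-th singular value of $[p''(u),\dots,p^{(\tau+1)}(u)]$ is at least $1/B$ on $[1/2,1]$. An example is a floor with $p(u)=(u^2,\dots,u^{\tau+1},0,\dots,0)$ on $[-2,2]$.

**Theorem 2.** *Let $K\ge n+\ell$. Fix a model ravine and a stable rule that always uses $\beta\ge\beta_0$, where $\beta_0\ge0$. With probability at least $1-\delta$, success within $R$ rounds implies*
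$$R\gtrsim L(\beta_0n+\ell)/K. \tag{8}$$
*If the floor is nondegenerate, it also implies*
$$R\gtrsim(nL/K)^{1/(2\tau+1)}. \tag{9}$$

At constant accuracy, (8) and (9) match (6) up to a constant factor and the additive $\log L$. This holds on each nondegenerate model ravine separately. On these objectives, knowing $f$ gives no further advantage in choosing the subspace.

The *Rosenbrock ravine* is (7) with $p(u)=(u^2,0,\dots,0)$ on $[-2,2]$, $H=\operatorname{diag}(1,\frac12,\dots,\frac12)$ and $n\ge\tau+1$.

**Theorem 3.** *Let $K\ge n+\ell$. On the Rosenbrock ravine, consider any stable rule whose $P$ projects onto eigenvectors for the $\tau$ smallest eigenvalues of $\nabla^2f(x_r)$. With probability at least $1-\delta$, success within $R$ rounds implies $R\gtrsim(nL/K)^{1/3}$.*

For $\tau\ge2$ this floor has $\chi=0$, so Algorithm 1 needs only $O(\log L+L\ell/K)$ rounds. The reason is that the floor bends into a stiff direction. The eigenvector rule discards that direction, while the trajectory records it.

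**Table 1.** Rounds needed for success when $\tau\ge2$ and $K\asymp n\ge L\ell$.

| Covariance | Rosenbrock ravine | Nondegenerate floor |
|---|---|---|
| Isotropic | $\Omega(L)$ | $\Omega(L)$ |
| Exact flattest eigenvectors | $\Omega(L^{1/3})$ | $\Omega(L^{1/(2\tau+1)})$ |
| Best stable rule | $O(\log L)$ | $\Theta(L^{1/(2\tau+1)})$ |
| Historical trajectories | $O(\log L)$ | $\Theta(L^{1/(2\tau+1)})$ |

### 4.3 Sensitivity to $\tau$ and $\alpha$

By (8), a fixed $\alpha$ requires $\Omega((1-\alpha)nL)$ evaluations, whatever the subspace. A gain that grows with $L$ therefore needs $\alpha\to1$. In the regime of Table 1, Corollary 1 uses $1-\alpha\asymp L^{-2\tau/(2\tau+1)}$ on a nondegenerate floor. Each additional stored displacement then lowers the exponent of $L$, although the constants grow with $\tau$. The main experiments of [1] use $\alpha\le0.3$ and $K=50$, and lie outside this regime.

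## 5 Related Work

For strongly convex functions with condition number $L$, Nesterov and Spokoiny [2] obtain $O(nL)$ evaluations per digit with isotropic directions, and $O(n\sqrt L)$ with momentum. Corollary 1 has a smaller exponent in its dimension-dependent term, on a different and nonconvex class.

Covariances of the form (1) come from guided evolution strategies [3] and were built from past gradient estimates in [4]. Learning a covariance from past steps is the principle of CMA-ES [5]. Cheng et al. [6] show that a historical prior recovers the best isotropic rate under a conservative step-size. Recent faster rates depend on the quality of the guidance: the angle between the gradient and a hint subspace [7], the alignment of a separately refreshed vector [8], or the accuracy of a Hessian approximation [9]. Theorem 1 assumes nothing about the subspace and derives its quality from the dynamics.

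Extrapolating along a ravine from earlier floor points is due to Gelfand and Tsetlin [10]. Wen et al. [11] and Lu et al. [12] analyze first-order methods in a related river-valley model; in [12], momentum gains a factor determined by its parameter. Brooks [13] measured power laws for Newton-type methods with corrections of order $k=1,\dots,4$ in a curved valley, and gave a heuristic that compares the truncation error with the valley width. His measured exponents in $\sqrt L$ are close to $2/(2k+1)$. Those methods use the Jacobian and construct the curved step explicitly.

Projective integration [14] and the big-step-little-step method [15] exploit separated scales through deliberately unstable steps. Our lower bounds do not apply to such methods and are not oracle lower bounds.

## 6 Conclusion

In a ravine, the span of recent displacements learns both the direction of the floor and the directions in which it bends. This makes it as good as any subspace of the same dimension on nondegenerate model ravines, and sometimes much better than the flattest eigenvectors. We have not determined whether exponents below $1/3$ survive averaging over several clients. Noisy function values and floors of higher dimension also remain open.

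## Appendix A. Proof of Lemma 1

We use two standard bounds, each failing with probability at most $\exp(-\ell)$. A $k\times m$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt m+\sqrt{2\ell}$ [16, Theorem II.13]. A chi-squared variable with $m$ degrees of freedom is at least $m-2\sqrt{m\ell}$ [17, Lemma 1].

Fix a run and condition on the history before its round. Write $v_k=C^{1/2}z_k$ with $z_k$ standard Gaussian. Let $V$ and $Z$ have columns $v_k$ and $z_k$. We have
$$a_k:=\langle\nabla f^i(w_k),v_k\rangle=\|\nabla f^i(w_k)\|_C\,\zeta_k,$$
where $\zeta_k$ is the component of $z_k$ along a unit vector determined by the past. Hence the $\zeta_k$ are independent standard normals.

There are at most $RMK^2$ runs. With probability at least $1-\delta$, all of them satisfy
$$\|Z\|^2\le3(n+m+2\ell),\qquad\|PZ\|^2\le3(\tau+m+2\ell),\qquad\sum_k\zeta_k^2\ge m-2\sqrt{m\ell},$$
and every update has $|\zeta_k|\ge\exp(-\ell)$. Since $\|V\|^2\le\beta\|Z\|^2+\|PZ\|^2$, stability gives
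$$\eta\|V\|^2\le\frac1{3L}+6\eta(m-1). \tag{10}$$
In particular, $\eta L\|v_k\|^2\le1/3$. We also have $\|v_k\|^2\le\|z_k\|^2\le6(n+\ell)$.

Let $\hat a_k$ be the quotient used in the update. If $\|\nabla f^i(w_k)\|\ge g_\mu$, smoothness gives
$$|\hat a_k-a_k|\le\frac{\mu L\|v_k\|^2}{2\sqrt\beta}\le\tfrac12\sqrt\beta\,g_\mu\exp(-\ell)\le\tfrac12|a_k|.$$
Otherwise $\hat a_k=a_k$ by convention. In both cases,
$$f^i(w_k)-f^i(w_{k+1})\ge\eta a_k\hat a_k-\tfrac L2\eta^2\hat a_k^2\|v_k\|^2\ge\big(\tfrac23-\tfrac16\big)\eta\hat a_k^2.$$
Summing yields $D\ge\frac\eta2\|\hat a\|^2\ge\frac\eta8\|a\|^2$.

Now $w'-w=-\eta V\hat a$, so
$$\|w'-w\|^2\le2\eta\|V\|^2D,\qquad\|w'-w\|_{C^{-1}}^2\le2\eta\|Z\|^2D.$$
These give (a) and (b). If $\eta m\ge1/L$, then $m\ge36\ell$ and $\sum_k\zeta_k^2\ge2m/3$, which gives (c). Finally, one update has length at most $\frac32\eta\|v_k\|^2\|\nabla f^i(w_k)\|$, which gives (d). ∎

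## Appendix B. Proof of Lemma 2

By applying linear functionals dominated by $|\cdot|$, it suffices to prove (3) for scalar $\psi$ and $z=0$. Let $\Psi$ be the interpolating polynomial of degree at most $k$. The $j$-th derivative of each Lagrange basis polynomial is at most $k!\,|J|^{k-j}(\vartheta|J|)^{-k}$ in modulus on $J$. This gives the first term.

By Rolle's theorem, $(\psi-\Psi)^{(j)}$ has a zero in $J$ for every $j\le k$. Hence
$$\max_J|(\psi-\Psi)^{(j)}|\le|J|\max_J|(\psi-\Psi)^{(j+1)}|,$$
and iterating gives the second term.

For (4), put $m_j=\max_J|\gamma^{(j)}|$. Definition 2 and (3) give
$$m_{\tau+1}\le B\sum_{j=1}^\tau m_j+\frac\chi{\sqrt\beta}\le B\tau(\tau+1)!\,\frac{Y}{(\vartheta|J|)^\tau}+B\tau|J|\,m_{\tau+1}+\frac\chi{\sqrt\beta}.$$
Since $B\tau|J|\le1/2$, the middle term can be absorbed. Substitute the resulting bound into (3) with $j=1$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

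We work on the event of Lemma 1. Consider a block with covariance $C$ that starts at $x$, with position $G=u(x)\in(0,1]$. For $0\le t\le G$ define
$$\rho(t)=\max_{|u-G|\le t}\|\gamma'(u)\|_{C^{-1}}^2\in[1,B^2/\beta].$$
This function is continuous and nondecreasing. There is therefore a unique $\sigma\in[\beta/B^2,1]$ with
$$\sigma\,\rho(\sigma hG)=1.$$
Define the length scale, the energy scale and the feedback gain by
$$s=\sigma hG,\qquad E=Gs,\qquad A=\beta hL\ge1/c.$$
The definitions and stability give
$$hE=\frac{s^2}\sigma,\qquad\frac GL\le\frac{B^2s}A,\qquad\eta(n+2\ell)\le\frac1{\beta L}=\frac hA. \tag{11}$$
We also have $E\le s\le h$, $hL\ge A$ and $K\ge A$.

The first lemma says that a client advances by a distance comparable to $s$ and ends close to the floor.

**Lemma 3 (One round).** *There are constants $\Lambda_0\ge1$ and $\kappa_0\in(0,1]$ with the following property. Let $\Lambda\ge\Lambda_0$, $0<\kappa\le\kappa_0\Lambda^{-2\tau}$ and $0<\omega\le1$. Let $c$ be small enough in terms of $\tau,B,\Lambda,\omega$. If a client starts a round of the block at $w$, where $|u(w)-G|\le\Lambda s/2$ and $W(w)\le\kappa E$, then its last iterate $w'$ satisfies*
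$$G-\Lambda s\le u(w')\le u(w)-\kappa s,\qquad W(w')\le\omega E.$$
*Moreover, $\|\nabla f^i\|\ge G/(4B^2)$ at all its iterates.*

The second lemma is the feedback step. A superscript $+$ refers to the next block.

**Lemma 4 (One block).** *There are constants $\kappa,\sigma_*\in(0,1]$ such that, for small enough $c$, the inequality $W(x)\le\kappa E$ implies*
$$G/2\le G^+\le(1-\kappa\sigma h)G,\qquad\sigma^+\ge\min\{2\sigma,\sigma_*\},\qquad W(x^+)\le\kappa E^+.$$
*The gradient bound of Lemma 3 holds throughout the block.*

*Proof of Theorem 1.* Initially, (11) gives $W(x_0)\le G^2/L\le B^2E/A\le\kappa E$. By induction, Lemma 4 applies to every block.

Since $\sigma\ge\beta/B^2$ at the start, we have $\sigma\ge\sigma_*$ after $\lceil\log_2(B^2/\beta)\rceil$ blocks. Every later block multiplies $G$ by at most $1-\kappa\sigma_*h$. At the start of each block, Assumptions 2 and 3 give
$$f(x)-f_*\le BG^2/2+BW(x)\le2BG^2.$$
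Thus $2BG^2\le\epsilon$ within the stated number of rounds. In all earlier blocks, the gradients have norm at least $\sqrt{\epsilon/(2B)}/(4B^2)\ge g_\mu$. The convention of Section 2.1 is therefore never used. ∎

*Proof of Corollary 1.* Take $\mu$ with $g_\mu\le c\sqrt\epsilon$, and set $\eta=h/K$, where
$$h=\min\left\{\frac c{B^2},\ \frac K{72L(\tau+\ell)},\ \Big(\frac{cK}{72\chi^2nL}\Big)^{\frac1{2\tau+1}}\right\},\qquad\beta=\min\Big\{1,\frac K{72nLh}\Big\}.$$
Omit the third entry if $\chi=0$, and include the entry $(c/L)^{1/3}$ if $M>1$.

Both $\eta L\beta n$ and $\eta L(\tau+\ell)$ are at most $1/72$, so $\eta$ is stable. For large $b'$ we have $\beta hL=\min\{hL,K/(72n)\}\ge1/c$, which also gives $1/\beta\le L$. The first and third entries give $\chi^2h^{2\tau}\le c\beta$. Theorem 1 now yields (6). ∎

## Appendix D. Proof of Lemma 3

In this proof, hidden constants do not depend on $\Lambda$, $\kappa$ or $\omega$. Put $S=\Lambda s$ and $J=[G-S,G+S]$. For small $c$, we have $J\subset[G/2,2G]$ and $|J|\le1/(2\tau B)$. On $J$, therefore, $G/(2B)\le\Phi_i'\le2BG$.

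Call an iterate *inside* if it and all its predecessors in the round have positions in $J$.

*Step 1: energy and step length.* Let $w_k$ be inside with $W(w_k)\le1$. Assumption 3 gives
$$\frac{W(w_k)}B+\big(f^i(w)-f^i(w_k)\big)\le BW(w)+\Phi_i(u(w))-\Phi_i(u(w_k))\le4B\Lambda E. \tag{12}$$
Both terms on the left are nonnegative.

By Assumption 3, $\nabla_yf^i=0$ on the floor, so $\|\nabla f^i(\gamma(u))\|=\Phi_i'(u)$. Smoothness, Lemma 1(d) and (11) give
$$\|w_{k+1}-w_k\|\le\frac{2BG}L+\sqrt{\frac{W(w_k)}L}\lesssim\frac S{\sqrt A}. \tag{13}$$
If $w_{k+1}$ is inside, the first inequality in (13) implies
$$W(w_{k+1})\lesssim W(w_k)+G^2/L\lesssim\Lambda E\le\Lambda c.$$
Hence $W(w_{k+1})\le1$ for small $c$. By induction, (12) and (13) hold at every inside iterate.

*Step 2: a speed limit.* Suppose a run of $m$ updates consists of inside iterates and changes the position by at least $\vartheta S$, where $0<\vartheta\le1$. For $A$ large in terms of $\vartheta$, (13) bounds every step by $\vartheta S/(2\tau)$. The run then contains $\tau+1$ iterates whose positions are at least $\vartheta S/(2\tau)$ apart.

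Let $z$ be the first iterate of the run. At each of these positions, Lemma 1(b), (11) and (12) give
$$\|\gamma(u(w_k))-z\|_{C^{-1}}^2\le2\|w_k-z\|_{C^{-1}}^2+\frac{2W(w_k)}{\beta L}\lesssim\Big(\frac mK+\frac1A\Big)h\Lambda E.$$
Apply (4) in the norm $\|\cdot\|_{C^{-1}}$. By (5) and (11),
$$\frac1\sigma=\rho(s)\le\rho(S)\lesssim\frac{\vartheta^{-2\tau}}{\Lambda\sigma}\Big(\frac mK+\frac1A\Big)+\Lambda^{2\tau}c.$$
Since $1/\sigma\ge1$, the last term can be absorbed for small $c$. Thus
$$\Lambda\vartheta^{2\tau}\lesssim\frac mK+\frac1A. \tag{14}$$

*Step 3: all iterates are inside.* Otherwise, by (13), the last inside iterate has position within $S/4$ of the boundary of $J$. This position is at least $S/4$ from $u(w)$. Then (14), with $\vartheta=1/4$ and $m\le K$, gives $\Lambda\lesssim1$. We choose $\Lambda_0$ large enough to exclude this.

*Step 4: progress.* Apply (4) with $z=\gamma(G)$ and equally spaced points in $[G,G+s]$. We may take $Y=s/\sqrt\sigma$, which gives $\rho(S)\lesssim\Lambda^{2\tau}/\sigma$.

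By (12), $W(w_k)\lesssim\Lambda cG^2$. For small $c$, Assumption 3 therefore gives
$$\langle\nabla f^i(w_k),\gamma'(u(w_k))\rangle\ge G/(4B).$$
This proves the gradient bound of the lemma. By the Cauchy–Schwarz inequality, it also gives
$$\|\nabla f^i(w_k)\|_C^2\ge\frac{G^2}{16B^2\rho(S)}\gtrsim\Lambda^{-2\tau}\sigma G^2.$$
By Lemma 1(c), the decrease over the round satisfies $D\gtrsim\Lambda^{-2\tau}E$. Choose $\kappa_0$ so that this implies $D\ge3B\kappa E$. Then
$$\Phi_i(u(w))-\Phi_i(u(w'))\ge D-BW(w)\ge2B\kappa E.$$
Since $0<\Phi_i'\le2BG$ on $J$, we obtain $u(w)-u(w')\ge\kappa s$.

*Step 5: the last iterate.* Consider the last $m=\lceil K/\sqrt A\rceil\le2K/\sqrt A$ updates. They satisfy $\eta m\ge h/\sqrt A\ge1/L$. By Lemma 1(c), Assumption 3 and (12), some iterate $w_k$ of this run has
$$\beta LW(w_k)/B\le\|\nabla f^i(w_k)\|_C^2\lesssim\Lambda E\sqrt A/h.$$
Thus $W(w_k)\lesssim\Lambda E/\sqrt A$, and $B^2W(w_k)\le\omega E/2$ for small $c$. Since $f^i(w')\le f^i(w_k)$,
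$$W(w')\le B^2W(w_k)+2B^2G\,|u(w_k)-u(w')|.$$
If $W(w')>\omega E$, the run from $w_k$ to $w'$ changes the position by at least $\omega s/(4B^2)$. Then (14), with $\vartheta=\omega/(4B^2\Lambda)$, gives $\Lambda\vartheta^{2\tau}\lesssim A^{-1/2}$. This is false for small $c$. ∎

## Appendix E. Proof of Lemma 4

Put $\Lambda=2^\tau\Lambda_0$ and $\kappa=\kappa_0\Lambda^{-2\tau}$. A constant $\omega\le\kappa/4$ is fixed below, and $c$ is chosen last.

Let $x=x^{(0)},\dots,x^{(\tau)}=x^+$ be the server iterates of the block, with positions $u_0,\dots,u_\tau$. We claim that, for $1\le r\le\tau$,
$$G-2^r\Lambda_0s\le u_r\le u_{r-1}-\kappa s,\qquad W(x^{(r)})\le4\omega E. \tag{15}$$
By induction, Lemma 3 applies to each client in round $r$, with $2^r\Lambda_0$ in place of $\Lambda$. Its position bounds are preserved by averaging. If $M=1$, this proves (15).

If $M>1$, a Taylor expansion of $p$ about the mean position gives
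$$\|e(x^{(r)})\|\le\sqrt{\omega E/L}+B(\Lambda s)^2/2.$$
Since $Ls^4\le Lh^3E\le cE$, the second term is at most the first for small $c$. This again proves (15). The bounds on $G^+$ follow.

The range of $P^+$ contains every $x^{(r)}-x$. In the seminorm $|z|=\beta^{-1/2}\|(I-P^+)z\|$, we therefore have
$$|\gamma(u_r)-x|^2\le\frac{W(x^{(r)})}{\beta L}\le\frac E{\beta L}=\frac{s^2}{\sigma A},\qquad0\le r\le\tau.$$
These $\tau+1$ positions are at least $\kappa s$ apart. Applying (4) on $J=[G-3\Lambda s,G+3\Lambda s]$ yields
$$\max_J\|\gamma'\|_{(C^+)^{-1}}^2\le B^2+\max_J|\gamma'|^2\le B_1\Big(1+\frac1{\sigma A}\Big).$$
Here $B_1\ge1$ depends only on $\tau$ and $B$, and not on $\omega$.

Set $\sigma_*=1/(2B_1)$ and $\sigma'=\min\{2\sigma,\sigma_*\}$. The interval of radius $\sigma'hG^+\le2s$ about $G^+$ lies in $J$. Hence
$$\sigma'\rho^+(\sigma'hG^+)\le\frac12+\frac{2B_1}A\le1,$$
which shows that $\sigma^+\ge\sigma'$.

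Finally, $\sigma'\ge\sigma_*\sigma$ and $G^+\ge G/2$ give $E^+\ge\sigma_*E/4$. With $\omega=\kappa\sigma_*/16$, (15) gives $W(x^+)\le\kappa E^+$. ∎

## Appendix F. Proof of Theorems 2 and 3

We work on the event of Lemma 1. All iterates then satisfy $f\le1/2$, so $|u|\le1$ and $\|e\|\lesssim L^{-1/2}$. Success requires an iterate with $u\le1/2$. Before the first such iterate, $\|\nabla f\|\ge u/B>g_\mu$, so the convention of Section 2.1 has no effect.

For a round, let $D$ be its decrease in $f$. Let $s\le2$ be the largest distance between its starting position and the position of one of its iterates.

**Lemma 5.** *A round that starts at a position in $(1/2,1]$ satisfies*
$$s^{2d+2}\lesssim\frac K{nL}(D+s),$$
*where $d=\tau$ on a nondegenerate floor and $d=1$ in the setting of Theorem 3.*

*Proof of Theorems 2 and 3.* Suppose $u\le1/2$ first occurs in the $T$-th round, where $T\le R$. Sum over these $T$ rounds. We have $\Sigma:=\sum s\ge1/2\ge\sum D$. Hölder's inequality and Lemma 5 give
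$$\frac{\Sigma^{2d+2}}{T^{2d+1}}\le\sum s^{2d+2}\lesssim\frac K{nL}\,\Sigma.$$
Hence $T^{2d+1}\gtrsim nL/K$, which proves (9) and Theorem 3.

Lemma 1(a), stability and $K\ge n+\ell$ give $s^2\lesssim KD/(L(\beta_0n+\ell))$ in every round. Since $1/4\le\Sigma^2\le T\sum s^2$, this proves (8). ∎

## Appendix G. Proof of Lemma 5

Let the round start at $x=(u_0,y_0)$. Put
$$h=\eta K,\qquad\mathcal E=\frac Kn(D+s),\qquad\Delta=\sqrt{\beta hD}.$$
Stability gives $\beta hL\le K/n$, so $\Delta^2\le\mathcal E/L$.

Suppose that $s>0$ and $Ls^{2d+2}\ge\Theta\mathcal E$ for a large constant $\Theta$. We derive a contradiction; hidden constants do not depend on $\Theta$. Since $s\le2$ and $\mathcal E\ge D+s$,
$$\Delta+\sqrt{D/L}+L^{-1/2}\lesssim s/\sqrt\Theta. \tag{16}$$

*Step 1: the iterates stay near an affine subspace.* By Lemma 1(b), every iterate $w$ has $\|(I-P)(w-x)\|\lesssim\Delta$.

Let $w^*$ attain the distance $s$. By (16), the vector $P(w^*-x)$ has norm $O(s)$, and its first coordinate has modulus at least $s/2$. Hence
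$$\operatorname{range}(P)=\mathbb R(1,\nu)\oplus(\{0\}\times\mathcal V),\qquad\|\nu\|\lesssim1,\qquad\dim\mathcal V\le\tau-1.$$
Let $\Pi$ be the orthogonal projector onto $(H^{1/2}\mathcal V)^\perp$, and define
$$q(u)=\Pi H^{1/2}\big(y_0+(u-u_0)\nu-p(u)\big),\qquad\pi(u)=\|q(u)\|^2.$$
For every iterate $w=(u,y)$, the vector $y-y_0-(u-u_0)\nu$ is within $O(\Delta)$ of $\mathcal V$. Therefore
$$\|\Pi H^{1/2}e(w)-q(u)\|\lesssim\Delta. \tag{17}$$

*Step 2: the wall energy.* The quantity $U=f-u^2/2=\frac\lambda2e^\top He$ varies by at most $D+2s$ during the round.

We have $h\ge1/L$, because otherwise Lemma 1(a) would give $s^2\lesssim D/L$, contrary to (16). Since $\|\nabla f\|_C^2\gtrsim\beta LU$, Lemma 1(c) gives an iterate with $\beta hLU\lesssim D$. Every iterate thus has
$$\beta hLU\lesssim D+\frac Kn(D+2s)\lesssim\mathcal E.$$
Multiplying by $D\le\mathcal E$ and using $U\asymp L\|e\|^2$, we obtain
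$$\|e\|\,\Delta\lesssim\mathcal E/L. \tag{18}$$

*Step 3: $\pi$ is nearly constant on a fine net.* Call an iterate *settled* if $\|\nabla f\|_C^2\le12LD$. Every iterate lies in a run of $\lceil1/(\eta L)\rceil\le K$ updates. By Lemma 1(a) and (c), it is within $O(\sqrt{D/L})$ of a settled iterate. Consecutive iterates are also $O(\sqrt{D/L})$ apart. By (16), every point between $u_0$ and $u(w^*)$ is therefore within $O(s/\sqrt\Theta)$ of a settled position.

For $v\in\mathcal V$, the vector $(0,v)$ lies in the range of $P$, so
$$\lambda\langle H^{1/2}e,H^{1/2}v\rangle=\langle\nabla f,(0,v)\rangle\le\|\nabla f\|_C\|v\|.$$
At a settled iterate this gives $\|(I-\Pi)H^{1/2}e\|^2\lesssim D/L$. Together with (17) and (18), it yields
$$|2U/\lambda-\pi(u)|\lesssim D/L+\|e\|\Delta+\Delta^2\lesssim\mathcal E/L.$$
Since $U$ varies by at most $2\mathcal E$, the function $\pi$ varies by $O(\mathcal E/L)$ over the settled positions.

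*Step 4: some derivative of $\pi$ is not small.* We first show that
$$\max_{1\le j\le d+1}\|q^{(j)}(u_0)\|\gtrsim1. \tag{19}$$

On a nondegenerate floor, $\dim\mathcal V<\tau$ gives a unit vector $(a_2,\dots,a_{\tau+1})$ such that $H^{1/2}\sum_ja_jp^{(j)}(u_0)$ is orthogonal to $H^{1/2}\mathcal V$. Then $\|\sum_ja_jq^{(j)}(u_0)\|\ge B^{-3/2}$, which proves (19).

In the setting of Theorem 3, the Hessian is the direct sum of a block in the coordinates $(u,y_1)$ and of $\frac\lambda2I_{n-2}$. The block has a diagonal entry $\lambda$, so its larger eigenvalue is at least $\lambda$. Its Rayleigh quotient at $(1,2u)$ is
$$\frac{1-2\lambda(y_1-u^2)}{1+4u^2}\le1+2\sqrt\lambda<\frac\lambda2.$$
The range of $P$ is thus spanned by one vector in the $(u,y_1)$-plane and $\tau-1$ vectors orthogonal to that plane. By Step 1, the first vector has a nonzero $u$-coordinate. Hence $\mathcal V$ is orthogonal to the $y_1$-axis and $\|q''(u_0)\|=2$. This proves (19) with $d=1$.

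The derivatives $\pi^{(j)}(u_0)$, $1\le j\le2d+2$, are linear functions of the Gram matrix of $q(u_0),\dots,q^{(2d+2)}(u_0)$. This matrix has bounded entries and satisfies (19), so it lies in a compact set that does not depend on $n$.

Suppose $q(u_0)=0$, and let $j\le d+1$ be the order of the first nonzero derivative of $q$ at $u_0$. Then
$$\pi^{(2j)}(u_0)=\binom{2j}j\|q^{(j)}(u_0)\|^2>0.$$
By compactness,
$$\max_{1\le j\le2d+2}|\pi^{(j)}(u_0)|\gtrsim1 \tag{20}$$
whenever $\|q(u_0)\|$ is below a positive constant. This is the case for large $\Theta$, because $\|q(u_0)\|\le\|e(x)\|\lesssim\Theta^{-1/2}$.

*Step 5: the contradiction.* Let $J$ be the interval of length $c's$ that starts at $u_0$ and points towards $u(w^*)$, where $c'\le1/2$ is a constant. For $\Theta$ large in terms of $c'$, Step 3 gives $2d+3$ settled positions in $J$ that are at least $|J|/(4d+8)$ apart.

Apply (3) to $\pi$ with $k=2d+2$. Since $\pi^{(2d+3)}$ is bounded on $[-1,1]$, (20) gives
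$$1\lesssim|J|^{-2d-2}\,\frac{\mathcal E}L+|J|,$$
with a constant independent of $c'$. Choose $c'$ small enough to absorb the last term. Then $Ls^{2d+2}\lesssim\mathcal E$, which is a contradiction for large $\Theta$. ∎
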